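# Approximating the best robust performance of mode-dependent linear controllers is BQP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon output feedback for Markov jump linear systems with observed modes, Gaussian noise and set bounded disturbances, under $r$ averaged convex quadratic specifications. The controller may be any affine dynamic system, of any order, whose matrices depend on time and on the current mode. We assume that the noise is nondegenerate and that the specifications jointly penalize the whole trajectory. No stability or condition number bound is assumed. Performance is measured by the $S$-lemma bound, which is exact when the disturbances range over an ellipsoid.

We give a deterministic polynomial time design that is within a factor $(1+\varepsilon)r$ of the best such controller. This is nearly optimal. For every $\delta\in(0,1)$, a factor $r^{1-\delta}$ can require controllers of order $\exp(r^{\Omega(\delta)})$, and merely estimating the optimum within that factor is as hard as simulating quantum computation. Conversely, a quantum computer estimates the optimum within $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. The associated gap problem is therefore complete for promise BQP.

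## 1 Introduction

We consider a linear system whose matrices are selected by an observed Markov chain and whose state is seen through noisy measurements. It is driven by Gaussian noise and by a deterministic disturbance known only to lie in a given set. Several expected quadratic costs must stay below prescribed levels for every disturbance in the set. We ask how hard it is to find out what linear feedback can achieve.

Without switching the answer is known. The purified outputs of Ben-Tal, Boyd and Nemirovski [3] make the trajectory affine in the policy parameters. Together with the $S$-lemma they give a semidefinite program of polynomial size that covers all affine policies and any number of specifications [2]. For multiple quadratic objectives over an infinite horizon see [7].

With switching, the standard controller is a linear system whose matrices depend on the current mode [4]. Costa and Tuesta [5] solved the problem with one expected quadratic cost and white noise by two sets of coupled Riccati equations. Linear matrix inequalities handle a single $H_2$ or $H_\infty$ criterion [6]. General convex specifications can be treated by assigning variables to every switching sequence [8], but there are exponentially many sequences.

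The closest work is that of Kotsalis and Lan [1], who posed the problem studied here. They obtain a program of polynomial size by letting the gains on the purified outputs depend only on the last $T+1$ modes. They point out that this class is incomparable with output feedback of the same memory, and they do not bound the resulting loss. The loss can be exponential in the horizon, even against a constant gain (Section 5).

We optimize over all mode-dependent controllers of all orders and determine the complexity of approximating the optimum. The answer involves quantum computation, although nothing in the problem is quantum. The gain from one measurement to one control is a function of the modes in between, and such functions form a tensor product space. The plant acts on both ends of a mode history, which is enough to simulate a quantum circuit. In the other direction, the coupled Riccati equations produce isometries that a quantum circuit can apply.

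BQP-complete problems with a classical statement are known. They include well-conditioned linear systems [9] and oscillator networks [10] of exponential size given in succinct form, and additive approximations for string rewriting [11] and tensor networks [12]. Here the input is an explicit list of system matrices, the error is multiplicative, and no condition number is promised. We are not aware of an earlier result of this kind for feedback design.

Several tools are borrowed. The factorization in Section 4.1 is a form of the separation principle of [5]. Frank–Wolfe ascent over covariances with a linear quadratic Gaussian subproblem appears in [13]. Writing a circuit as a chain of linear equations follows [9], and generating a state by successive isometries follows [14]. The nearly orthogonal bases of Section 4.4 are those of Wocjan and Beth [15].

Section 2 fixes notation. Section 3 states the problem and the contributions. Section 4 contains the theorems and their proofs, Section 5 gives an illustration, and Section 6 concludes. Numerical precision and two standard quantum subroutines are covered in the appendices.

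## 2 Notation

The Euclidean norm is $|\cdot|$. For random matrices, $\langle X,Y\rangle=\mathbb E\,\mathrm{trace}(X^{\mathrm T}Y)$ and $\|X\|^2=\langle X,X\rangle$. Inequalities between tuples of symmetric matrices hold componentwise in the semidefinite order.

All data are rational and are listed for every time and mode. Their total bit length is the *size* of the instance, and "poly" denotes a polynomial in the size. The classes BPP and BQP are those of promise problems solvable with bounded error in classical randomized and in quantum polynomial time.

A *mode product* is a random matrix
$$X_N\,X_{N-1}[\theta_{N-1}]\cdots X_0[\theta_0]\,X_{-1}$$
with explicitly given factors of polynomial dimensions. Its first and second moments are computable in polynomial time (Appendix A1).

## 3 Problem Statement

### 3.1 System

For $t=0,\dots,N-1$ let
$$
\begin{aligned}
x_0&=z+s_0,\\
x_{t+1}&=A_t[\theta_t]x_t+B_t[\theta_t]u_t+B^{(d)}_t[\theta_t]d_t+B^{(s)}_t[\theta_t]\mathbf e_t,\\
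y_t&=C_t[\theta_t]x_t+D^{(d)}_t[\theta_t]d_t+D^{(s)}_t[\theta_t]\mathbf e_t .
\end{aligned}\tag{1}
$$
The mode $\theta_t$ is a Markov chain with $m$ states, which moves from $a$ to $b$ with probability $p_t(a,b)$. Modes of probability zero at a given time are discarded. It is convenient to add constant dummy modes $\theta_{-1}$ and $\theta_N$.

The vectors $s_0\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0\succ0$, and $\mathbf e_t\sim\mathcal N(0,I)$ are independent of each other and of the chain. Stack them into $\mathbf e$, with covariance $\Sigma$. The deterministic disturbance is $\zeta=(z,d_0,\dots,d_{N-1})\in\mathbb R^{n_\zeta}$. Put
$$\xi=(1,\zeta,\mathbf e)\in\mathbb R^{n_\xi},\qquad w=(x_1,\dots,x_N,u_0,\dots,u_{N-1})\in\mathbb R^{n_w}.$$

### 3.2 Uncertainty set description

Given $Q_1,\dots,Q_s\succeq0$ with $Q=\sum_iQ_i\succ0$, the disturbance lies in
$$\mathscr D=\{\zeta:\ \zeta^{\mathrm T}Q_i\zeta\le1,\ i=1,\dots,s\}.$$
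The second moments of $\xi$ then belong to the convex set
$$\mathcal Z=\Big\{\operatorname{diag}\Big(\begin{bmatrix}1&\mu^{\mathrm T}\\ \mu&Y\end{bmatrix},\Sigma\Big)\succeq0:\ \mathrm{trace}(Q_iY)\le1,\ i=1,\dots,s\Big\}.$$
This set contains $Z_0=\operatorname{diag}(1,Q^{-1}/n_\zeta,\Sigma)\succ0$. The largest eigenvalue of a positive semidefinite matrix is at most its trace. Applying this to the leading block of $Z_0^{-1/2}ZZ_0^{-1/2}$ gives
$$Z\preceq\bar nZ_0\quad\text{for all }Z\in\mathcal Z,\qquad \bar n=1+sn_\zeta.\tag{2}$$

### 3.3 Mode-dependent control laws and purified outputs

A *jump controller* is a system
$$\eta_{t+1}=A^c_t[\theta_t]\eta_t+B^c_t[\theta_t]y_t,\qquad u_t=C^c_t[\theta_t]\eta_t+D^c_t[\theta_t]y_t\tag{3}$$
with a deterministic initial state. Its *order* is the dimension of $\eta_t$, which is unrestricted. The initial state supplies the affine terms. Equivalently, we append the constant $1$ to $y_0$ and take $\eta_0=0$. We do so from now on.

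A *kernel* is a block lower triangular random matrix $(H_{t,i})_{0\le i\le t<N}$ in which $H_{t,i}$ is a function of $\theta_i,\dots,\theta_t$. Sums and products of kernels are kernels. So is the inverse of a kernel with invertible diagonal blocks, by a finite Neumann series. For kernels realized as in (3), orders add under multiplication, and inversion preserves the order.

The purified outputs are $v_t=y_t-\hat y_t$, where
$$\hat x_0=0,\qquad \hat x_{t+1}=A_t[\theta_t]\hat x_t+B_t[\theta_t]u_t,\qquad \hat y_t=C_t[\theta_t]\hat x_t,\tag{4}$$
and $v_0$ retains the appended constant. They equal the outputs of (1) under zero control. Hence $v=V\xi$ for a random matrix $V$ that does not depend on the controller.

**Proposition 1.** *Jump controllers produce exactly the closed loops $u=Hv$ with $H$ a kernel. A realization of $H$ gives a jump controller with $\dim x_t$ additional states.*

**Proof.** The map $y\mapsto u$ of (3) is a kernel $\mathcal K$. Conversely, every kernel is realized by a controller that stores each past $y_i$ in a slot indexed by $(i,\theta_i,\dots,\theta_{t-1})$.

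By (4), $y=v+\mathcal Pu$ for a strictly lower triangular kernel $\mathcal P$. The formulas $H=\mathcal K(I-\mathcal P\mathcal K)^{-1}$ and $\mathcal K=H(I+\mathcal PH)^{-1}$ are mutually inverse and map kernels to kernels. To implement $u=Hv$, run (4) alongside a realization of $H$. ∎

A switching memory $T$ is accommodated by regarding $(\theta_{t-T},\dots,\theta_t)$ as the mode, which gives at most $m^{T+1}$ modes. Jump controllers then include both the output based and the purified output based policies of memory $T$ in [1]. Already for $T=0$, the space of kernels has dimension exponential in $N$.

### 3.4 Performance specifications

We use the centered specifications of [2], scaled to level one:
$$\mathbb E|F_jw-f_j|^2\le1\quad\text{for all }\zeta\in\mathscr D,\qquad j=1,\dots,r.$$
They need not be additive over time. Stack the $F_j$ into $F$ and the $f_j$ into $f$. Under $u=Hv$,
$$Fw-f=\Phi(H)\xi,\qquad \Phi(H)=\Phi^\circ+UHV,\tag{5}$$
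where $\Phi^\circ$ is the response under zero control and $Uu=F(\hat x_1,\dots,\hat x_N,u)$. Let $\Phi_j$ be the $j$-th block row of $\Phi$. The true level and the certified level of a controller are
$$J(H)=\max_j\max_{\zeta\in\mathscr D}\mathbb E|F_jw-f_j|^2,\qquad \hat J(H)=\max_j\max_{Z\in\mathcal Z}\|\Phi_j(H)Z^{1/2}\|^2 .$$
By semidefinite duality, $\hat J$ is the $S$-lemma bound used in [1, 2]. As shown there, $\hat J=J$ when $s=1$, and $J\le\hat J\le O(\ln(s+1))J$ in general. The quantity of interest is
$$\mathrm{Opt}=\inf\{\hat J(H):H\text{ a kernel}\}.$$

An instance is *regular* if $F$ has full column rank and every matrix $\begin{bmatrix}B^{(s)}_t[a]\\ D^{(s)}_t[a]\end{bmatrix}$ has full row rank. These are rank conditions only, so the relevant singular values may be exponentially small. Any instance becomes regular after an arbitrarily small noise and an arbitrarily small penalty are added.

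### 3.5 Contributions

For regular instances we prove the following.

- A controller of small order with $\hat J\le(1+\varepsilon)r\,\mathrm{Opt}$ is computable in deterministic polynomial time (Theorem 5). For the minimax problem, where $r=1$, this is a fully polynomial approximation scheme.
- A quantum algorithm estimates $\mathrm{Opt}$ within $1+\varepsilon$ in polynomial time, for any $r$ (Theorem 7).
- Estimating $\mathrm{Opt}$ within $r^{1-\delta}$ is BQP-hard. Attaining that factor can require order $\exp(r^{\Omega(\delta)})$, with no complexity assumption (Theorem 8).

The quantum algorithm returns the optimal level and not a realization of a controller. By the last item, a small realization need not exist.

## 4 Convex design and its complexity

All instances in this section are regular.

### 4.1 Factorization by coupled Riccati equations

**Proposition 2.** *Let $Uu=\mathsf Fh_N$, where $h_0$ has dimension zero and*
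$$h_{t+1}=\mathsf A_t[\theta_t]h_t+\mathsf B_t[\theta_t]u_t .$$
*Suppose there is $\lambda>0$ such that*
$$|\mathsf Fh_N|^2\ge\lambda(|h_t|^2+|u_t|^2)\tag{6}$$
*for every $t$, every mode path, every value of $h_t$ and all inputs $u_t,\dots,u_{N-1}$. Then $U=\tilde UU_o$, where $U_o$ is an invertible kernel of order at most $\max_t\dim h_t$, and $\tilde U:\tilde u\mapsto\tilde h_N$ is given by*
$$\tilde h_{t+1}=M_t[\theta_t,\theta_{t+1}]\begin{bmatrix}\tilde h_t\\ \tilde u_t\end{bmatrix},\qquad\sum_bp_t(a,b)M_t[a,b]^{\mathrm T}M_t[a,b]=I.\tag{7}$$
*In particular, $\|\tilde U\tilde u\|=\|\tilde u\|$ whenever each $\tilde u_t$ is a function of $\theta_0,\dots,\theta_t$.*

**Proof.** Put $X_N=\mathsf F^{\mathrm T}\mathsf F$. Going backward, and suppressing the mode $a$, define
$$\bar X_t=\sum_bp_t(a,b)X_{t+1}[b],\qquad R_t=\mathsf B_t^{\mathrm T}\bar X_t\mathsf B_t,\qquad K_t=-R_t^{-1}\mathsf B_t^{\mathrm T}\bar X_t\mathsf A_t,$$
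$$X_t=(\mathsf A_t+\mathsf B_tK_t)^{\mathrm T}\bar X_t(\mathsf A_t+\mathsf B_tK_t).$$
Completing the square gives
$$(\mathsf A_th+\mathsf B_tu)^{\mathrm T}\bar X_t(\mathsf A_th+\mathsf B_tu)=h^{\mathrm T}X_th+(u-K_th)^{\mathrm T}R_t(u-K_th).\tag{8}$$
By induction, the left side is the least expected value of $|\mathsf Fh_N|^2$ given $\theta_t=a$, $h_t=h$ and $u_t=u$. Thus (6) yields $R_t\succeq\lambda I$ and $X_t\succeq\lambda I$ for $t<N$, and the recursion is well defined.

Let $U_o$ map $u$ to $\tilde u_t=R_t^{1/2}(u_t-K_th_t)$. This is a kernel with invertible diagonal blocks. Put $S_t=X_t^{1/2}$ for $t<N$, $S_N=\mathsf F$ and $\tilde h_t=S_t[\theta_t]h_t$. The recursion in (7) then holds with
$$M_t[a,b]=S_{t+1}[b]\,\big[(\mathsf A_t+\mathsf B_tK_t)S_t^{-1},\ \ \mathsf B_tR_t^{-1/2}\big],$$
and the identity in (7) is (8). For adapted inputs it gives $\|\tilde h_{t+1}\|^2=\|\tilde h_t\|^2+\|\tilde u_t\|^2$. Sum over $t$. ∎

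The matrix $U$ of (5) has this form, with $h_t=(\hat x_1,\dots,\hat x_t,u_0,\dots,u_{t-1})$ and $\mathsf F=F$. Condition (6) holds because $(h_t,u_t)$ is part of $h_N$ and $F$ has full column rank.

For $Z\succ0$, the matrix $Z^{1/2}V^{\mathrm T}$ has the same form in reversed time, and the reversed mode sequence is again Markov. Indeed, $V^{\mathrm T}c$ lists the coefficients of $\sum_ic_i^{\mathrm T}v_i$ as a linear function of $\xi$. Suppressing modes, let
$$\pi_N=0,\qquad\pi_i=A_i^{\mathrm T}\pi_{i+1}+C_i^{\mathrm T}c_i .$$
The coefficient of $\mathbf e_i$ is $B_i^{(s)\mathrm T}\pi_{i+1}+D_i^{(s)\mathrm T}c_i$, and that of $d_i$ is analogous. The coefficient of both $z$ and $s_0$ is $\pi_0$. The extra entry of $c_0$ enters only as the coefficient of the constant.

Take as the state before step $i$ the vector $\pi_{i+1}$ (omitted for $i=N-1$) together with the coefficients already computed. By regularity, the coefficient of $\mathbf e_i$ determines $(\pi_{i+1},c_i)$, apart from the extra entry just mentioned. Hence (6) holds.

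Transposing, we obtain $VZ^{1/2}=V_o\tilde V$ with $V_o$ an invertible kernel. Moreover $\|c^{\mathrm T}\tilde V\|=\|c\|$ whenever each $c_i$ is a function of $\theta_i,\dots,\theta_{N-1}$.

**Proposition 3.** *Let $Z\succ0$. The map $\mathcal J:Y\mapsto\tilde UY\tilde V$ is an isometry from the space of kernels onto*
$$\mathcal S=\{UHVZ^{1/2}:H\text{ a kernel}\}.$$
*The kernel minimizing $\|\Phi(H)Z^{1/2}\|$ has a realization of order $O(n_w+n_\xi)$, computable in polynomial time.*

**Proof.** Block column $i$ of $Y$ depends only on $\theta_i,\dots,\theta_{N-1}$, so $\|Y\tilde V\|=\|Y\|$. Block row $t$ of $Y\tilde V$ depends only on $\theta_0,\dots,\theta_t$, so $\|\tilde UY\tilde V\|=\|Y\tilde V\|$. The range is $\mathcal S$ because $H\mapsto U_oHV_o$ is a bijection of kernels.

The minimizer is therefore $H=U_o^{-1}YV_o^{-1}$ with $Y=-\mathcal J^*(\Phi^\circ Z^{1/2})$. Explicitly,
$$Y_{t,i}=-\mathbb E\big[\tilde U_t^{\mathrm T}\,\Phi^\circ Z^{1/2}\,\tilde V_i^{\mathrm T}\ \big|\ \theta_i,\dots,\theta_t\big].$$
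Here the block column $\tilde U_t$ is a mode product in $\theta_t,\dots,\theta_{N-1}$, and the block row $\tilde V_i$ is a mode product in $\theta_0,\dots,\theta_i$.

Storing $\xi$ and the uncontrolled trajectory writes $\Phi^\circ Z^{1/2}$ as a mode product $\Gamma_N\Gamma_{N-1}\cdots\Gamma_{-1}$ with inner dimensions at most $n_w+n_\xi$. Given $\theta_i,\dots,\theta_t$, the earlier and the later modes are independent. Hence
$$Y_{t,i}=-\mathbb E[\tilde U_t^{\mathrm T}\Gamma_N\cdots\Gamma_{t+1}\mid\theta_t]\ \ \Gamma_t[\theta_t]\cdots\Gamma_i[\theta_i]\ \ \mathbb E[\Gamma_{i-1}\cdots\Gamma_{-1}\tilde V_i^{\mathrm T}\mid\theta_i].$$
This is a realization of $Y$ with state matrices $\Gamma_t$. The two conditional expectations are computed as in Appendix A1. ∎

### 4.2 A polynomial time design

For a tuple $W=(W_1,\dots,W_r)$ of positive definite matrices, let
$$\mathcal L(H,W)=\sum_j\|\Phi_j(H)W_j^{1/2}\|^2,\qquad g(W)=\min_H\mathcal L(H,W),$$
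and let $H_W$ be the minimizing kernel. The function $\mathcal L$ is linear in $W$. The next procedure is a Frank–Wolfe ascent on $g$.

**Proposition 4.** *Let $\varepsilon\in(0,1)$. Let $\mathcal W$ be a compact convex set of such tuples, with $W'\preceq\kappa W$ for all $W,W'\in\mathcal W$. Suppose that an oracle, given $W\in\mathcal W$, returns a linear function $\hat{\mathcal L}$ with*
$$|\hat{\mathcal L}(W')-\mathcal L(H_W,W')|\le\tfrac{\varepsilon}{10}\,g(W)\quad\text{for all }W'\in\mathcal W.\tag{9}$$
*Then $O(\kappa^2\varepsilon^{-2}\ln2\kappa)$ oracle calls and approximate linear maximizations over $\mathcal W$ produce $W\in\mathcal W$ with*
$$\max_{W'\in\mathcal W}\mathcal L(H_W,W')\le(1+2\varepsilon)\,g(W).\tag{10}$$

**Proof.** At the current point write $g=g(W)$. Find $W'\in\mathcal W$ maximizing $\hat{\mathcal L}$ up to an error $\varepsilon g/10$. If $\hat{\mathcal L}(W')\le(1+\varepsilon)\hat{\mathcal L}(W)$, stop. The left side of (10) is then at most
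$$(1+\varepsilon)(1+\varepsilon/10)g+\varepsilon g/5\le(1+2\varepsilon)g.$$

Otherwise (9) gives $\mathcal L(H_W,W')\ge(1+\varepsilon/2)g$. For any kernel $H$ put
$$\Delta^2=\sum_j\|(\Phi_j(H)-\Phi_j(H_W))W_j^{1/2}\|^2 .$$
Optimality of $H_W$ gives $\mathcal L(H,W)=g+\Delta^2$. The Cauchy–Schwarz inequality and $W'\preceq\kappa W$ give
$$\mathcal L(H,W')\ge\mathcal L(H_W,W')-2\kappa\Delta\sqrt g .$$
Move to $W^+=(1-\alpha)W+\alpha W'$ with $\alpha=\varepsilon/(8\kappa^2)$. For every $H$,
$$
\begin{aligned}
\mathcal L(H,W^+)&\ge(1+\alpha\varepsilon/2)g+(1-\alpha)\Delta^2-2\alpha\kappa\Delta\sqrt g\\
&\ge(1+\alpha\varepsilon/2-2\alpha^2\kappa^2)g=(1+\alpha\varepsilon/4)g .
\end{aligned}
$$
So each step multiplies $g$ by at least $1+\alpha\varepsilon/4$, while $g$ varies on $\mathcal W$ by a factor of at most $\kappa$. ∎

**Theorem 5.** *There is a deterministic algorithm that, given a regular instance and $\varepsilon\in(0,1)$, runs in time polynomial in the size and $1/\varepsilon$ and returns a jump controller of order $O(n_w+n_\xi)$ with*
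$$\hat J\le(1+\varepsilon)\,r\,\mathrm{Opt}.$$

**Proof.** Take $\mathcal W=\{(Z,\dots,Z):Z\in\mathcal Z+\varepsilon Z_0\}$. By (2) we may use $\kappa=(\bar n+1)/\varepsilon$. For every kernel,
$$\hat J(H)\le\max_{W\in\mathcal W}\mathcal L(H,W)\le(1+\varepsilon)\,r\,\hat J(H).$$
On this set $\mathcal L(H,W)=\|\Phi(H)Z^{1/2}\|^2$, so Proposition 3 computes $H_W$. The closed loop $\Phi(H_W)$ is a mode product, and its second moments supply the oracle. Proposition 4 yields
$$\hat J(H_W)\le(1+2\varepsilon)g(W)\le(1+2\varepsilon)(1+\varepsilon)\,r\,\mathrm{Opt}.$$
Rescale $\varepsilon$ and apply Proposition 1. Rounding is treated in Appendix A1. ∎

### 4.3 Quantum computation of the optimal level

The factor $r$ arose because all specifications were given the same matrix $Z$. When the $W_j$ differ, Proposition 3 no longer gives $H_W$. It does provide a preconditioner.

Apply it with $Z=Z_0$, and let $\Pi=\mathcal J\mathcal J^*$ be the orthogonal projection onto $\mathcal S$. Encode a random matrix $\Psi$ of the shape of $\Phi$ by the vector
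$$|\Psi\rangle=\sum_{\rho,\gamma,\theta}\sqrt{\Pr(\theta)}\ \Psi_{\rho\gamma}(\theta)\ |\rho\rangle|\gamma\rangle|\theta_{-1},\theta_0,\dots,\theta_N\rangle,$$
where $\rho$ and $\gamma$ index rows and columns. The encoding is isometric and uses polynomially many qubits.

Call an operator *elementary* if it is either a real matrix of norm at most one, computable in polynomial time and acting on $O(\log\text{size})$ qubits, or the projection onto the span of a set of basis states recognizable in polynomial time.

**Proposition 6.** *On encoded random matrices, $\Pi$ acts as a product of $4N+1$ elementary operators.*

**Proof.** We extend the encoding to the intermediate results of (7). The row register now ranges over the coordinates of all the $\tilde u_t$, called *input rows*, and of all the $\tilde h_t$, called *state rows*. Each row carries its time $t$. The column register ranges likewise over the input and state coordinates of the reversed recursion for $\tilde V$, which ends at time $-1$. Each mode cell receives an additional blank symbol $\#$.

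Consider arrays whose entry in a row of time $t$ and a column of time $i$ is a function of $\theta_i,\dots,\theta_t$, and is zero if $i>t$. Encode this entry with amplitudes weighted by $\sqrt{\Pr(\theta_i,\dots,\theta_t)}$, leaving the cells outside $[i,t]$ blank. This encoding is again isometric.

Kernels are the arrays supported on input rows and input columns. Their encodings span the basis states with such a row and column, a word of positive probability on $[i,t]$, and blanks elsewhere. The projection $P$ onto this span is elementary.

Step $t$ of (7) replaces the rows of time $t$ by the state rows of time $t+1$. For a row $\rho$ of time $t$, it acts on the row register and on cells $t$ and $t+1$ by
$$|\rho\rangle|a\rangle|\#\rangle\ \longmapsto\ \sum_{b,\rho'}\sqrt{p_t(a,b)}\ M_t[a,b]_{\rho'\rho}\ |\rho'\rangle|a\rangle|b\rangle .$$
This map is isometric by (7). Extend it by the identity on input rows of time greater than $t$, and by zero on all other basis states. The two nonzero parts have orthogonal ranges, because one produces state rows and the other input rows. The extension is therefore elementary.

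The steps for $\tilde V$ are the mirror images of these. They act on the column register and use the reversed transition probabilities.

Let $\hat{\mathcal J}$ consist of the $N$ column steps followed by the $N$ row steps. It sends the encoding of a kernel $Y$ to $|\tilde UY\tilde V\rangle$. Hence $\Pi$ is represented by $(\hat{\mathcal J}P)(\hat{\mathcal J}P)^{\mathrm T}=\hat{\mathcal J}P\hat{\mathcal J}^{\mathrm T}$. ∎

**Theorem 7.** *There is a quantum algorithm that, given a regular instance and $\varepsilon\in(0,1)$, runs in time polynomial in the size and $1/\varepsilon$ and, with probability at least $2/3$, returns a number in $[\mathrm{Opt},(1+\varepsilon)\mathrm{Opt}]$.*

**Proof.** Let
$$\mathcal W=\operatorname{conv}\{(0,\dots,0,Z,0,\dots,0):Z\in\mathcal Z\}+\tfrac\varepsilon r(Z_0,\dots,Z_0),$$
where $Z$ may occupy any of the $r$ positions. Then
$$\hat J(H)\le\max_{W\in\mathcal W}\mathcal L(H,W)\le(1+\varepsilon)\hat J(H).\tag{11}$$
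By (2), $\frac\varepsilon rZ_0\preceq W_j\preceq(\bar n+1)Z_0$ on $\mathcal W$. So we may use $\kappa=r(\bar n+1)/\varepsilon$ in Proposition 4. We now implement the oracle.

*A convergent series.* Put $\Psi(H)=\Phi(H)Z_0^{1/2}$. Let $\mathcal M_W$ multiply the $j$-th block row of a matrix on the right by $Z_0^{-1/2}W_jZ_0^{-1/2}/(\bar n+1)$. This operator is symmetric and acts only on the row and column registers. It satisfies
$$\kappa^{-1}I\preceq\mathcal M_W\preceq I,\qquad\mathcal L(H,W)=(\bar n+1)\langle\Psi(H),\mathcal M_W\Psi(H)\rangle.\tag{12}$$

Let $\Psi_0$ be the value of $\Psi(H)$ of least norm. By Proposition 3 it is a mode product that can be computed classically. The values of $\Psi(H)$ form the affine space $\Psi_0+\mathcal S$, and $\Psi_0\perp\mathcal S$.

Therefore $\Psi_W=\Psi(H_W)$ satisfies $\Psi_W=\Psi_0+\Pi\Psi_W$. Its optimality condition is $\Pi\mathcal M_W\Psi_W=0$. Subtracting gives $\Psi_W=\Psi_0+\Pi(I-\mathcal M_W)\Psi_W$, and so
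$$\Psi_W=\sum_{k\ge0}\big(\Pi(I-\mathcal M_W)\big)^k\Psi_0.\tag{13}$$
By (12), the $k$-th term has norm at most $(1-1/\kappa)^k\|\Psi_0\|$.

*The accuracy needed.* Let $d$ be the number of entries of $\Psi$. The function $\mathcal L(H_W,\cdot)$ is determined by the $d^2$ numbers $\langle\Psi_W,\mathcal E\Psi_W\rangle$, where $\mathcal E$ ranges over the matrix units acting on the row and column registers.

Suppose each is known within $\beta\|\Psi_0\|^2$. The entries of $\mathcal M_{W'}$ have modulus at most one, and $g(W)\ge(\bar n+1)\|\Psi_0\|^2/\kappa$. The error in $\mathcal L(H_W,W')$ is therefore at most $d^2\beta\kappa\,g(W)$. The choice $\beta=\varepsilon/(20\kappa d^2)$ gives (9), with room for rounding.

*Estimation.* Keep the first $k_0=\lceil\kappa\ln(4\kappa^2/\beta)\rceil$ terms of (13). This changes each of the $d^2$ numbers by at most $2\kappa^2e^{-k_0/\kappa}\|\Psi_0\|^2\le\frac\beta2\|\Psi_0\|^2$. What remains is a sum of $k_0^2$ terms
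$$\big\langle\Psi_0,\ ((I-\mathcal M_W)\Pi)^k\,\mathcal E\,(\Pi(I-\mathcal M_W))^l\,\Psi_0\big\rangle .$$
By Proposition 6, each term is $\|\Psi_0\|^2$ times the expectation of a product of polynomially many elementary operators in the state $|\Psi_0\rangle/\|\Psi_0\|$. By Appendix A2, this state can be prepared, and the expectation estimated within $\beta/(2k_0^2)$, in polynomial time with exponentially small failure probability. The factor $\|\Psi_0\|^2$ is computed classically.

*Conclusion.* By a union bound, all oracle calls succeed with probability at least $2/3$. Proposition 4 and (11) then give a point $W$ with
$$\mathrm{Opt}\le\hat J(H_W)\le(1+2\varepsilon)g(W)\le(1+2\varepsilon)(1+\varepsilon)\mathrm{Opt}.$$
Return $(1+2\varepsilon)\hat{\mathcal L}(W)/(1-\varepsilon/10)$, and rescale $\varepsilon$. ∎

### 4.4 The factor $r$ is nearly optimal

**Theorem 8.** *Fix $\delta\in(0,1)$. Both statements below hold for regular instances in which the modes are independent and uniform on $\{-1,1\}$ and $\mathscr D$ is the Euclidean unit ball, so that $J=\hat J$.*

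1. *It is BQP-hard to distinguish $\mathrm{Opt}\le1$ from $\mathrm{Opt}\ge r^{1-\delta}$.*
2. *There are instances with $r$ arbitrarily large, size polynomial in $r$ and $\mathrm{Opt}\le1$, in which every jump controller with $J\le r^{1-\delta}$ has order at least $\exp(r^{c\delta})$. Here $c>0$ is an absolute constant.*

**Proof.** We write a quantum circuit as linear equations for functions of the modes. We then build a system whose specifications test these equations.

*Step 1: circuits as equations.* Every problem in BQP reduces to deciding whether a circuit, applied to $|0\cdots0\rangle$, outputs $1$ with probability at least $2/3$ or at most $1/3$. The gates may be taken to be the controlled NOT and the plane rotation with cosine $3/5$ [16, 17].

Arrange the qubits as one fixed qubit, one port qubit and a queue of $n$ qubits. Step $\ell$, for $0\le\ell<L$, applies a rational orthogonal $4\times4$ matrix $G_\ell$ to the fixed qubit and the port. It then sends the port qubit to the back of the queue and brings the front of the queue to the port.

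Any circulating qubit can be swapped with the fixed qubit as it passes the port. Each gate of the circuit thus takes $O(n)$ steps, and the output can be left in the fixed qubit. Prepend idle steps so that $L\ge n$ and $L+1$ is a power of two.

Let $\tau_1,\tau_2,\dots$ be independent uniform signs. Represent the state after $\ell$ steps by an $\mathbb R^4$-valued function $\psi_\ell$ of $\tau_{\ell+1},\dots,\tau_{\ell+n}$. The amplitude of $|\alpha,\beta,k_1,\dots,k_n\rangle$ is the coefficient of $\tau_{\ell+1}^{k_1}\cdots\tau_{\ell+n}^{k_n}$ in the component $\psi_\ell^{\alpha\beta}$. This identification is isometric. Consider the equations
$$\psi_0=(1,0,0,0),\tag{14}$$
$$\psi_{\ell+1}^{\alpha0}+\tau_{\ell+1}\psi_{\ell+1}^{\alpha1}=(G_\ell\psi_\ell)^{\alpha0}+\tau_{\ell+n+1}(G_\ell\psi_\ell)^{\alpha1},\qquad\alpha\in\{0,1\},\ 0\le\ell<L,\tag{15}$$
$$\psi_L^{00}=\psi_L^{01}=0.\tag{16}$$
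The true states $\psi^*_\ell$ satisfy (14) and (15). Their total squared residual in (16) is the probability that the circuit outputs $0$.

The function $\psi_{\ell+1}$ does not depend on $\tau_{\ell+1}$, and $\psi_\ell$ does not depend on $\tau_{\ell+n+1}$. So, taken over both values of $\alpha$, the two sides of (15) are isometric images of $\psi_{\ell+1}$ and of $\psi_\ell$. Consequently, if functions $\psi_\ell$ of the indicated variables satisfy each scalar equation in (14) and (15) with residual of norm at most $\vartheta$, then
$$\|\psi_L-\psi_L^*\|\le2\vartheta+\sqrt2L\vartheta.\tag{17}$$

There are $\bar k=4(L+1)$ scalar unknowns $\phi_k$ and $\bar e=2L+6$ scalar equations. Let $q$ be the least power of four with
$$q\ge\bar e\bar k,\qquad q^\delta\ge52(L+2)\sqrt{\bar e\bar k},\tag{18}$$
and put $r=\bar e\bar kq^2=L^{O(1/\delta)}$. Identify $\tau_\ell$ with the mode $\theta_{r+\ell}$.

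Each unknown $\phi_k$ is now a function of the modes in an interval $[i_k,t_k]$, and equation number $e$ reads
$$\sum_ka_{ek}\,\phi_k\,b_{ek}=c_e.\tag{19}$$
Here $c_e$ is a constant, $b_{ek}\in\{1,\theta_{i_k-1}\}$, and $a_{ek}$ is a function of $\theta_{t_k+1}$ with $|a_{ek}|\le2$. For each $e$, at most six of the $a_{ek}$ are nonzero.

*Step 2: the system.* Index the coordinates of $\mathbb R^{q^2}$ by the plane over the field with $q$ elements. For a given slope, place on each of the $q$ lines of that slope the $q$ rows of a Hadamard matrix, scaled by $q^{-1/2}$. This gives a rational orthonormal basis. Lines of different slopes meet in one point, so vectors from different bases have inner product $\pm1/q$ [15].

By (18) we can assign a different basis to each pair $(e,\mu)$ with $1\le e\le\bar e$ and $1\le\mu\le\bar k$. Number the triples $j=(e,\mu,\nu)$, where $1\le\nu\le q^2$, from $0$ to $r-1$. Let $\omega_j$ be the $\nu$-th vector of the basis assigned to $(e,\mu)$. Then
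$$|\omega_j^{\mathrm T}\omega_{j'}|\le1/q\quad\text{for }j\ne j'.$$
Let $(\chi_{\mu k})$ be a $\bar k\times\bar k$ Hadamard matrix.

The system has a measurement group $y^k\in\mathbb R^{q^2}$ and a control group $u^k\in\mathbb R^{q^2}$ for each unknown. We first describe it without noise. The group $y^k$ vanishes except at time $i_k$, and $u^k$ has an effect only at time $t_k$. Let $z_0,\dots,z_{r-1}$ be the first $r$ coordinates of $z$. We arrange that
$$y^k=\sum_{j=(e,\mu,\nu)}b_{ek}\,\chi_{\mu k}\,\omega_j\,\theta_jz_j,\tag{20}$$
and that the final state contains, for each $j=(e,\mu,\nu)$, the number
$$o_j=\sum_ka_{ek}\,\chi_{\mu k}\,\omega_j^{\mathrm T}u^k-c_e\,\theta_jz_j.\tag{21}$$

A system of the form (1), with horizon $r+L+n+2$, does this with four registers.

- The first holds the $z_j$ and multiplies entry $j$ by $\theta_j$ at time $j$.
- The second receives $\theta_t$ times the first at each step. It supplies the factors $b_{ek}$.
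- The third holds the previous control, so that $a_{ek}$ can be applied one step later.
- The fourth accumulates (21).

The initial contents of the last three registers are discarded, and the $d_t$ have no effect. The measurements do not depend on the controls, so $y=v$.

To make the instance regular, add independent noise of covariance $\sigma^2I$ to the initial state, to every state update and to every measurement. Take $f_j=0$ and $F_jw=(\frac q{13}o_j,\ \sigma w)$.

*Step 3: a solution gives a controller.* Suppose the circuit outputs $0$ with probability at most $q^{-2}$. Use the kernel $u^k=\phi_k^*y^k$, where the $\phi^*_k$ are the components of the true states. Note that $\|\phi_k^*\|\le1$.

Without noise, $o_j=\sum_{j'}\Lambda_{jj'}\theta_{j'}z_{j'}$, where the $\Lambda_{jj'}$ depend only on modes at times $r$ and later. The coefficient $\Lambda_{jj}$ is the residual of (19), so $\|\Lambda_{jj}\|\le1/q$. For $j'\ne j$, near orthogonality gives $\|\Lambda_{jj'}\|\le6\cdot2/q$.

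The signs $\theta_0,\dots,\theta_{r-1}$ are independent of each other and of these coefficients. Hence, on the unit ball,
$$\mathbb E\,o_j^2=\sum_{j'}\|\Lambda_{jj'}\|^2z_{j'}^2\le144/q^2 .$$
The noise and the penalty $\sigma w$ add at most $\sigma^22^{r^{O(1)}}$ to the level. A choice of $\sigma$ with polynomially many bits therefore gives $J\le\frac{144}{169}+\frac{25}{169}=1$.

*Step 4: a controller gives a solution.* Let any jump controller have $J\le r^{1-\delta}$. Let $H_{kk'}$ be its gain from $y^{k'}$ at time $i_{k'}$ to $u^k$ at time $t_k$.

Apply specification $j$ to the two disturbances with $z_j=\pm1$ and all other coordinates zero. Half the difference of the two values of $o_j$ contains neither the noise nor the affine terms of the controller. Since $|\theta_j|=1$, the triangle inequality gives
$$\Big\|\sum_{k,k'}a_{ek}b_{ek'}\,\chi_{\mu k}\chi_{\mu k'}\,\omega_j^{\mathrm T}H_{kk'}\omega_j-c_e\Big\|\le\vartheta:=\frac{13\,r^{(1-\delta)/2}}q .$$

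Fix $e$ and average over $\nu$ and then over $\mu$. The first average replaces $\omega_j^{\mathrm T}H_{kk'}\omega_j$ by $\mathrm{trace}(H_{kk'})/q^2$, which is the same in every basis. The second removes the terms with $k\ne k'$. Thus the functions
$$\phi_k=\mathrm{trace}(H_{kk})/q^2\tag{22}$$
satisfy every equation (19) with residual at most $\vartheta$. Since $H$ is a kernel, $\phi_k$ depends only on the modes in $[i_k,t_k]$. By (18) and $r\ge q^2$,
$$\vartheta=13\sqrt{\bar e\bar k}\ r^{-\delta/2}\le\frac1{4(L+2)}.\tag{23}$$

*Step 5: proof of statement 1.* First amplify the circuit so that its error is exponentially small in the input length. Since $q$ is polynomial in that length, we may assume that the error is at most $q^{-2}$.

For a positive instance, Step 3 gives $\mathrm{Opt}\le1$. Conversely, suppose some jump controller has $J\le r^{1-\delta}$. By (16), (17) and (23), the part of $\psi_L^*$ with output $0$ has norm at most
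$$2\vartheta+\sqrt2(L+1)\vartheta\le\tfrac12.$$
The circuit then outputs $0$ with probability at most $1/4$. Hence negative instances have $\mathrm{Opt}\ge r^{1-\delta}$.

*Step 6: proof of statement 2.* Take $n$ even and omit the equations (16). One rotation and one controlled NOT per pair of qubits give, with $L=O(n^2)$, the final state
$$\psi_L^{*00}=\prod_{i=1}^{n/2}\frac{3+4\,\tau_{L+i}\,\tau_{L+n/2+i}}5 .$$
Step 3 applies with zero residuals, so $\mathrm{Opt}\le1$.

Regard this function as a matrix, in orthonormal bases for the functions of its first $n/2$ and of its last $n/2$ variables. Its squared singular values sum to one, and each is at most $(16/25)^{n/2}=(4/5)^n$. By the Eckart–Young theorem, every function within distance $1/2$ of it has rank at least $\frac34(5/4)^n$.

A controller with $J\le r^{1-\delta}$ yields such a function through (22), by (17) and (23). If the controller has order $n_c$, then $H_{kk}$ factors through its state at the midpoint of $[i_k,t_k]$. It is thus the product of a $q^2\times n_c$ matrix depending on the later modes and an $n_c\times q^2$ matrix depending on the earlier modes. Its trace has rank at most $q^2n_c$, so
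$$n_c\ge\tfrac34(5/4)^n/q^2.$$
Since $q^2\le r=n^{O(1/\delta)}$, the claim follows for large $n$. ∎

Statement 1 persists for every fixed switching memory $T$. Take $\tau_\ell=\theta_{r+(T+1)\ell}$ and let the registers hold their values in between. The function (22) then still depends on no $\tau$ outside its interval. Averaging it over the other modes does not increase the residuals of (19).

**Corollary 9.** *For every constant $\rho>1$, distinguishing $\mathrm{Opt}\le1$ from $\mathrm{Opt}\ge\rho$ on regular instances is BQP-complete. The same holds with $\rho=r^{1-\delta}$, for fixed $\delta\in(0,1)$ and $r\ge2$. In particular, these problems have classical randomized polynomial time algorithms if and only if BPP equals BQP.*

**Proof.** Membership follows from Theorem 7 and hardness from Theorem 8. ∎

## 5 Illustration, Control over a Lossy Link

This example shows why it matters to compete with all jump controllers. Let
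$$x_{t+1}=2x_t+\theta_tu_t,\qquad y_t=x_t,\qquad x_0=z,\quad|z|\le1,$$
where the $\theta_t\in\{0,1\}$ are independent and $\Pr(\theta_t=0)=1/8$. The single cost is $\mathbb E\,x_N^2$. The constant gain $u_t=-2y_t$ achieves $2^{-N}$.

Now take a purified output policy of memory $T$, as in [1]. Since $v_i=2^iz$, the coefficient of $z$ in $x_N$ is
$$\varphi(\theta)=2^N+\sum_{t=0}^{N-1}\theta_t\,\varphi_t(\theta_{t-T},\dots,\theta_t)$$
for some functions $\varphi_t$, with negative indices omitted. By symmetry in $z$, the worst case cost is at least $\|\varphi\|^2$.

Expand $\varphi$ in the orthonormal basis $\prod_{t\in S}(7-8\theta_t)/\sqrt7$. Only sets $S$ contained in one of the $N$ windows occur. At $\theta=0$, the basis function indexed by $S$ has square $7^{|S|}$, and $\varphi=2^N$. The Cauchy–Schwarz inequality gives
$$4^N\le\|\varphi\|^2\sum_S7^{|S|}\le\|\varphi\|^2\,N\,8^{T+1}.$$
These policies therefore lose a factor of at least $8^{N-T-1}/N$.

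A sufficiently small noise and penalty make the instance regular and reduce this ratio by at most one half. On that instance, Theorem 5 loses only $1+\varepsilon$.

## 6 Summary and Outlook

We studied robust design over mode-dependent affine controllers of unrestricted order. For regular instances, coupled Riccati equations and an ascent over second moments give a design within $(1+\varepsilon)r$ of the best certified level. Controllers of polynomial order cannot in general reach $r^{1-\delta}$. Estimating the optimal level within that factor, or within any constant factor, is BQP-complete.

The results do not cover nonlinear policies, or policies whose gain on a measurement depends on arbitrarily many earlier modes. It is also open whether the hardness persists for time-invariant systems with stagewise specifications.

## 7 Appendices

### A1

This appendix covers moments of mode products and numerical precision.

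*Moments.* The Kronecker product of two mode products is a mode product, so it suffices to treat first moments. The matrices $E_t[a]=\mathbb E[X_N\cdots X_{t+1}\mid\theta_t=a]$ satisfy $E_{N-1}=X_N$ and
$$E_t[a]=\sum_bp_t(a,b)\,E_{t+1}[b]\,X_{t+1}[b],$$
as in [1]. They also give expectations conditioned on any initial segment of the modes. The reversed chain handles products over earlier times.

*Magnitudes.* Nonzero singular values of rational matrices of polynomial size lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Hence (6) holds with $\lambda\ge2^{-\mathrm{poly}}$ in both applications, where the size now includes that of $Z$ and $\varepsilon$. Comparison with zero future inputs gives $X_t,R_t\preceq2^{\mathrm{poly}}I$. So every matrix that is inverted, or whose square root is taken, has its spectrum in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$.

The optimal values are not too small either. By regularity, some unit direction of $\mathbf e_0$ leaves $y_0$, and hence $u_0$, unchanged while moving $x_1$ by at least $2^{-\mathrm{poly}}$. Since $F$ has full column rank, $\|\Phi(H)\|\ge2^{-\mathrm{poly}}$ for every $H$. The same type of lower bound follows for $\|\Psi_0\|$, $g(W)$ and $\mathrm{Opt}$.

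*Rounding.* For a given $Z$, the classical computation has polynomially many steps. Each involves numbers bounded by $2^{\mathrm{poly}}$ and is $2^{\mathrm{poly}}$-Lipschitz near the exact values. Polynomially many bits therefore make all errors, including the effect of rounding the controller, exponentially small relative to the optimal values. "Computable" is meant in this sense throughout.

Linear maximization over either set $\mathcal W$ reduces to at most $r$ linear maximizations over $\mathcal Z$. In the variables $(\mu,Y)$ this is a convex body with explicit inner and outer balls. The ellipsoid method therefore returns a feasible, nearly optimal rational point in polynomial time [18]. The iterates of Proposition 4 are convex combinations of polynomially many such points, so they have polynomial size.

### A2

We use two standard quantum subroutines.

*State preparation* [19]. Suppose that the amplitudes of a real unit vector, and the total squared amplitude of the basis states extending any given prefix, are computable in polynomial time to polynomially many bits. Then a circuit of polynomial size prepares the vector with exponentially small error. It generates the symbols one at a time by controlled rotations and then sets the signs.

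For $|\Psi_0\rangle/\|\Psi_0\|$, order the registers with the modes first. The prefix weights are
$$\mathbb E\big[\mathrm{trace}(\Psi_0^{\mathrm T}\Psi_0)\,\mathbf 1\{\theta_0=a_0,\dots,\theta_t=a_t\}\big]\big/\|\Psi_0\|^2 ,$$
which are computable by Appendix A1. Once all modes are fixed, $\Psi_0$ is an explicit matrix.

*The Hadamard test* (see [12, 20]). Given a circuit preparing $\psi$ and elementary operators $O_1,\dots,O_k$, one can estimate $\langle\psi,O_k\cdots O_1\psi\rangle$ within $\beta$, with failure probability $2^{-b}$, in time polynomial in the size, $k$, $1/\beta$ and $b$.

To see this, give each operator $O$ a fresh ancilla qubit and use the orthogonal dilation
$$\begin{bmatrix}O&(I-OO^{\mathrm T})^{1/2}\\(I-O^{\mathrm T}O)^{1/2}&-O^{\mathrm T}\end{bmatrix}.$$
For an operator on logarithmically many qubits, the dilation compiles into a circuit of polynomial size with exponentially small error. For a recognizable projection, it is a reversible classical computation together with a sign. The desired number is the expectation of the product of the dilations in the state $\psi\otimes|0\cdots0\rangle$. The Hadamard test produces a $\pm1$ random variable with this mean, and $O(b/\beta^2)$ samples suffice.
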